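# A short proof of convergence for normalized Finite-Differences Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof that Munos's *Finite-Differences Reinforcement Learning* converges uniformly to the value function of a deterministic discounted exit problem. The domain is bounded and either $C^1$ or convex, the data are Lipschitz, and the dynamics does not vanish. We make two further conditions explicit: the value function tends to the terminal reinforcement at the boundary, and the learned transition weights are normalized to sum to one. The first condition is implied by the conclusion, and without the second the theorem is false. The proof compares the iterates directly with the value function at a maximum point of one auxiliary function.

## 1 INTRODUCTION

This paper concerns the main result of Munos [9, Theorem 3]: the values computed by the Finite-Differences Reinforcement Learning algorithm (FDRL) approach the value function $V$ uniformly on the state space. For the hypotheses and the proof, [9] refers to [8]. The established method, developed further in [10, 11, 12], has two stages. First, the solution $V^\delta$ of the exact finite-difference scheme tends to $V$, by the theorem of Barles and Souganidis [3] and a comparison principle for discontinuous viscosity solutions. Second, the learned values stay near $V^\delta$, by a "weak contraction" argument.

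Here one elementary computation replaces both stages and gives the upper and lower bounds together. The function $V^\delta$ is never constructed, and no convergence or comparison theorem is quoted.

The ingredients are classical. Doubling the variables to compare a scheme with a solution is due to Crandall and Lions [7]; see also [5] and, recently, [1]. The inward shift in the penalty comes from Soner [13] and Capuzzo-Dolcetta and Lions [6]. The use of upper and lower limits is borrowed from Barles and Perthame [2], and the treatment of outdated values from asynchronous dynamic programming [4]. The saving comes from taking these limits in the iteration number, on a fixed finite grid, and comparing them with $V$ itself.

The statement in [9] needs two amendments.

* **The boundary.** I did not have access to the full texts of [8] and [10], so I state the regularity assumptions explicitly. In place of a controllability hypothesis, I assume that $V$ attains its boundary data. This is necessary for uniform convergence, so it follows from any boundary hypothesis under which the theorem is true.
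* **The weights.** If each crossing of a cell updates all coordinate directions, the formulas of [9] are used unchanged. If it updates only the exit direction, as the wording of [9] suggests, the printed rule can fail to converge to $V$. Dividing by the sum of the weights repairs it. The proof covers both versions.

*Section 2* sets out the control problem. *Section 3* gives the properties of the value function that are needed. *Section 4* describes the grid and the learning rule. *Section 5* proves convergence. *Section 6* justifies the two amendments.

## 2 THE CONTINUOUS CONTROL PROBLEM

Let $O\subset\mathbb R^d$ be open, let $U$ be finite, and let $\gamma=e^{-\lambda}$ with $\lambda>0$. A measurable control $u(\cdot)$ with values in $U$ drives the state by $\dot x(t)=f(x(t),u(t))$, $x(0)=x$. If $\tau\le\infty$ is the exit time from $\overline O$, the payoff is

$$J(x;u)=\int_0^\tau\gamma^t r(x(t),u(t))\,dt+\gamma^\tau R(x(\tau)),$$

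with no terminal term when $\tau=\infty$. We assume throughout:

**(A)** *The set $O$ is bounded, and it has a $C^1$ boundary or is convex. The functions $f$ and $r$ are bounded and $L$-Lipschitz in $x$, and $R$ is bounded and uniformly continuous. The dynamics $f$ does not vanish on $\overline O\times U$.*

We take the data to be extended to $\mathbb R^d$. The scheme of [9] already calls for a bounded domain and a nonvanishing $f$, since it has finitely many states and divides by $\|f\|_1$.

The convergence proof uses only one property of the shape of $O$. There is a Lipschitz vector field $g$ such that, for all small $a>0$, the following open balls lie in $O$:

$$B(x+a g(x),\,2a)\subset O\qquad\text{for all }x\in\overline O. \tag{1}$$

If $O$ is convex and contains $B(x_0,s)$, take $g(x)=2(x_0-x)/s$. If $\partial O$ is $C^1$, write $O=\{\varphi>0\}$ with $\varphi\in C^1$ and $D\varphi\ne0$ on $\partial O$. Choose $g$ with $g\cdot D\varphi\ge3|D\varphi|$ on $\partial O$, by approximating $4D\varphi/|D\varphi|$. Then (1) follows near $\partial O$ from the first-order expansion of $\varphi$, and it is clear elsewhere.

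## 3 THE VALUE FUNCTION

For $x\in O$, let $V(x)=\sup_u J(x;u)$. This function is bounded. If a trajectory stays in $O$ during $[0,t]$, splitting and concatenating controls at time $t$ gives

$$J(x;u)\ \le\ \int_0^t\gamma^s r(x(s),u(s))\,ds+\gamma^tV(x(t))\ \le\ V(x). \tag{2}$$

The Hamiltonian $H(x,q)=\max_{v\in U}[r(x,v)+q\cdot f(x,v)]$ satisfies

$$|H(x,q)-H(y,q)|\le L(1+|q|)\,|x-y|. \tag{3}$$

Our boundary hypothesis is:

**(B)** *For every $z\in\partial O$, $V(x)\to R(z)$ as $x\to z$ in $O$.*

For example, suppose that $\partial O$ is $C^1$, that some control points strictly outward at each boundary point, and that $r\le0$ and $R=0$, as in minimum-time problems. Then $V\le 0$, and the outward control gives $\liminf_{x\to z}V(x)\ge0$, so (B) holds.

**Lemma 1 (Continuity)** *Under (A) and (B), $V$ is uniformly continuous on $O$.*

*Proof.* Fix $\epsilon>0$ and choose $T$ with $\gamma^T\le\epsilon$. By (B) and compactness of $\partial O$, there is $\beta>0$ such that $V$ varies by at most $\epsilon$ on $O\cap B(z,2\beta)$ for each $z\in\partial O$.

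Take $x,y\in O$ with $e^{LT}|x-y|<\min(\beta,\epsilon)$, and apply the same control $u$ from both points. By Gronwall's inequality, $|x(s)-y(s)|<\min(\beta,\epsilon)$ on $[0,T]$. Stop at the first $t\ge0$ for which $t=T$ or $\operatorname{dist}(x(t),\partial O)\le\beta$. Both trajectories lie in $O$ during $[0,t]$, so (2) gives

$$J(x;u)-V(y)\le \frac{L\epsilon}{\lambda}+\gamma^t|V(x(t))-V(y(t))|\le\Big(\frac L\lambda+1+2\|V\|_\infty\Big)\epsilon .$$

Take the supremum over $u$, and then exchange $x$ and $y$. ∎

Under (B), we extend $V$ continuously to $\overline O$ by setting $V=R$ on $\partial O$.

## 4 THE GRID AND THE LEARNING RULE

The *cell* of a point $\xi$ of the lattice $\delta\mathbb Z^d$, possibly translated, is the closed cube of side $\delta$ centred at $\xi$. The *nodes* are the lattice points whose cells meet $O$. A node $\xi$ is *interior* if it lies in $O$ together with its neighbours $\xi\pm\delta e_i$.

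The other nodes form the *frontier*. They are within $O(\delta)$ of $\partial O$ and, as in the scheme of [9], carry the value $V_k(\xi)=R(\xi)$ at every iteration $k$. We include centres outside $O$ so that the cells cover $O$.

For each interior node $\xi$ and control $v$, the algorithm stores $d$ *entries*, one per axis, with arbitrary initial values. A *crossing* is a piece of trajectory inside the cell of $\xi$ under the constant control $v$. It goes from a point $x$ to a point $y$ in a time $t>0$ and collects $\rho=\int_0^t r(x(s),v)\,ds$. To rewrite entry $i$ from this crossing, set

$$p_i=\frac{|y_i-x_i|}{\|y-x\|_1},\qquad h_i=\frac{\delta\,t}{\|y-x\|_1},\qquad \eta_i=\xi\pm\delta e_i,$$

where the sign is that of $y_i-x_i$ (either sign if this is zero). Then store $p_i$ and

$$Q_{k+1}(\xi,v,i)=\gamma^{h_i}p_i\,V_k(\eta_i),\qquad r_{k+1}(\xi,v,i)=\frac1d\,\frac{\delta\,\rho}{\|y-x\|_1}.$$

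These are the updating rules of [9]. The values are

$$Q_k(\xi,v)=\frac1S\sum_{i=1}^d Q_k(\xi,v,i)+\sum_{i=1}^d r_k(\xi,v,i),\qquad V_k(\xi)=\max_{v\in U}Q_k(\xi,v), \tag{4}$$

where $S=\sum_i p_i$ is the sum of the stored weights. We put $S=1$ until all $d$ entries have been written.

A crossing may rewrite any of the $d$ entries. If it always rewrites all of them, then $S=1$ and (4) is the formula of [9]. If it rewrites only the entry for its exit face, the weights come from different crossings, and the factor $1/S$ is our correction. A run is *exploring* if every entry is rewritten infinitely often.

From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ and are uniform in the grid, the run, the node, the control and $k$. The threshold in "for large $k$" may depend on the grid and the run.

**Lemma 2 (Form of the update)** *Assume (A), let $\delta$ be small, and consider an exploring run. For an interior node $\xi$ and a control $v$, put $h=\delta/\|f(\xi,v)\|_1$. For large $k$,*

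$$Q_k(\xi,v)=\sum_i w_iV_{k_i}(\eta_i)+h\,r(\xi,v)+O(\delta^2), \tag{5}$$

*where the $\eta_i$ are neighbours of $\xi$, the indices $k_i<k$ tend to infinity with $k$, and*

$$w_i\ge0,\qquad \sum_i w_i=1-\lambda h+O(\delta^2),\qquad \sum_i w_i(\eta_i-\xi)=h f(\xi,v)+O(\delta^2). \tag{6}$$

*Moreover, $\limsup_k\|V_k\|_\infty=O(1)$.*

*Proof.* Write $f$ and $r$ for their values at $(\xi,v)$. Every crossing satisfies $(y-x)/t=f+O(\delta)$ and $\rho/t=r+O(\delta)$, because these quotients are averages along a path in the cell. Since $\|f\|_1$ is bounded above and away from zero, $h$ lies between two fixed positive multiples of $\delta$, and

$$h_i=h+O(\delta^2),\qquad p_i=\frac{|f_i|}{\|f\|_1}+O(\delta),\qquad p_i(\eta_i-\xi)=hf_ie_i+O(\delta^2).$$

In particular, $S=1+O(\delta)$ and $r_k(\xi,v,i)=hr/d+O(\delta^2)$. Put $w_i=\gamma^{h_i}p_i/S$, and let $V_{k_i}$ be the iterate read when entry $i$ was last rewritten. Then (5) and (6) follow from $\gamma^{h_i}=1-\lambda h+O(\delta^2)$ and $\sum_i p_i/S=1$.

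Hence there are constants $c>0$ and $M\ge\|R\|_\infty$ such that, at interior nodes and for large $k$,

$$|V_k(\xi)|\le(1-c\delta)\max_{v,i}\|V_{k_i}\|_\infty+c\delta M .$$

By induction, $\|V_k\|_\infty$ is bounded in $k$. Its upper limit $m$ satisfies $m\le\max\{M,(1-c\delta)m+c\delta M\}$, so $m\le M$. ∎

## 5 CONVERGENCE OF THE LEARNING ALGORITHM

**Theorem 1 (Uniform convergence)** *Assume (A) and (B). For every $\epsilon>0$ there is $\Delta>0$ such that, for every grid of step $\delta\le\Delta$ and every exploring run of (4), there is $N$ with*

$$|V_k(\eta)-V(y)|\le\epsilon$$

*for all $k\ge N$, all nodes $\eta$, and all $y\in O$ in the cell of $\eta$.*

*Proof.* Fix a sign $\sigma=\pm1$. On the nodes, let $W=\limsup_kV_k$ if $\sigma=1$, and $W=\liminf_kV_k$ if $\sigma=-1$. By Lemma 2, $W=O(1)$. There are finitely many nodes, so

$$\sigma(V_k-W)\le\delta^2\quad\text{at every node, for large }k. \tag{7}$$

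Put $a=\delta^{1/3}$ and $\theta(\xi)=\xi+ag(\xi)$. Every node $\xi$ is within $O(\delta)=o(a)$ of $O$, so (1) gives $B(\theta(\xi),a)\subset O$ for small $\delta$. By Lemma 1, we can choose a node $\xi$ and a point $x\in\overline O$ that maximize

$$\Psi(\xi,x)=\sigma\big(W(\xi)-V(x)\big)-\frac{|\theta(\xi)-x|^2}{a^2}.$$

Let $z=\theta(\xi)-x$ and $q=2\sigma z/a^2$. The inequality $\Psi(\xi,\theta(\xi))\le\Psi(\xi,x)$ gives

$$|z|^2/a^2\le|V(x+z)-V(x)|.$$

The right side is bounded, so $z=O(a)$. By uniform continuity the right side then tends to zero, so $z=o(a)$. Consequently,

$$x\in O,\qquad |\xi-x|=O(a),\qquad |q|=o(1/a). \tag{8}$$

We claim that

$$\sigma\big(W(\xi)-V(x)\big)\le o(1). \tag{9}$$

If $\xi$ is a frontier node, then $\xi$ and $x$ are within $O(a)$ of the same boundary point. Since $W(\xi)=R(\xi)$ and $V=R$ on $\partial O$, (9) follows by uniform continuity. Suppose now that $\xi$ is interior. We vary each argument of $\Psi$ in turn.

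*Varying the node.* Let $\eta$ be a neighbour of $\xi$, and put $b=\theta(\eta)-\theta(\xi)=\eta-\xi+O(a\delta)$. From $\Psi(\eta,x)\le\Psi(\xi,x)$ and (8),

$$\sigma\big(W(\eta)-W(\xi)\big)\le\sigma\, q\cdot b+|b|^2/a^2=\sigma\, q\cdot(\eta-\xi)+o(\delta).$$

Insert this and (7) into (5), and use (6). For every $v$ and large $k$, we obtain

$$\sigma\big(Q_k(\xi,v)-W(\xi)\big)\le h\Big[\sigma\big(r(\xi,v)+q\cdot f(\xi,v)-\lambda W(\xi)\big)+o(1)\Big].$$

Recall that $V_k(\xi)=\max_vQ_k(\xi,v)$ and that $U$ is finite. The upper limit in $k$ of the left side is therefore nonnegative for some $v$ if $\sigma=1$, and for every $v$ if $\sigma=-1$. In both cases, since $h>0$,

$$\sigma\big(\lambda W(\xi)-H(\xi,q)\big)\le o(1). \tag{10}$$

*Varying the point.* In this step $\delta$ is fixed and $t\downarrow0$. Let $\ell(y)=V(x)+q\cdot(y-x)$. The inequality $\Psi(\xi,y)\le\Psi(\xi,x)$ reads

$$\sigma\big(\ell(y)-V(y)\big)\le|y-x|^2/a^2. \tag{11}$$

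Since $x\in O$, all trajectories from $x$ stay in $O$ for a short time $t$, and (2) gives

$$V(x)=\sup_u\Big\{\int_0^t\gamma^s r(x(s),u(s))\,ds+\gamma^tV(x(t))\Big\}.$$

With $\ell$ in place of $V$, the expression in braces equals

$$(1-\lambda t)V(x)+\int_0^t\big[r(x,u(s))+q\cdot f(x,u(s))\big]ds+O(t^2),$$

uniformly in $u$. Its supremum is $V(x)+t\,[H(x,q)-\lambda V(x)]+O(t^2)$. By (11) at $y=x(t)$, the change in the supremum, multiplied by $\sigma$, is at most $O(t^2)$. Divide by $t$ and let $t\downarrow0$:

$$\sigma\big(H(x,q)-\lambda V(x)\big)\le0. \tag{12}$$

*End of the proof.* Add (10) and (12), and use (3) and (8):

$$\lambda\sigma\big(W(\xi)-V(x)\big)\le L(1+|q|)\,|\xi-x|+o(1)=o(1).$$

This proves (9). Every node $\eta$ therefore satisfies

$$\sigma\big(W(\eta)-V(\theta(\eta))\big)=\Psi(\eta,\theta(\eta))\le\Psi(\xi,x)\le o(1).$$

For $y\in O$ in the cell of $\eta$, uniform continuity gives $V(\theta(\eta))=V(y)+o(1)$. With (7), it follows that $\sigma(V_k(\eta)-V(y))\le o(1)$ for large $k$. The two signs together prove the theorem. ∎

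**Remark:** the solution $V^\delta$ of the exact scheme of [9], viewed as a constant sequence, satisfies (5) and (6) with $w_i=\gamma^h|f_i|/\|f\|_1$. The same proof thus gives $V^\delta\to V$ uniformly under (A) and (B). It also covers the rule without the factor $1/S$ whenever $S=1+o(\delta)$, because an error $o(\delta)$ in $\sum_iw_i$ is enough at every step.

## 6 THE NEED FOR THE TWO AMENDMENTS

**Proposition 1 (Necessity of the boundary condition)** *Assume (A). Suppose that for all small $\delta$ there are values on the nodes of $\delta\mathbb Z^d$, equal to $R$ on the frontier, whose step functions converge to $V$ uniformly on $O$. Then (B) holds.*

*Proof.* Fix $z\in\partial O$. Let $\nu$ be an outer normal at $z$ (a supporting normal if $O$ is convex), and choose $e\in\{\pm e_i\}$ with $e\cdot\nu>0$. By the pigeonhole principle, there are integers $m\to\infty$ with $\operatorname{dist}(mz,\mathbb Z^d)\to0$. For $\delta=1/m$, the lattice thus has a point $\xi=z+o(\delta)$.

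For large $m$, the cell of $\xi$ is a neighbourhood of $z$, and $\xi+\delta e\notin O$. Hence $\xi$ is a frontier node, and $\limsup_{x\to z}|V(x)-R(\xi)|$ is at most the uniform error. Let $m\to\infty$. ∎

Smoothness and controllability do not imply (B). For $O=(0,1)$, $f=\pm1$, $r=\lambda$ and $R=0$, one can stay inside forever, so $V\equiv1$.

**Proposition 2 (Failure without normalization)** *Suppose that each crossing rewrites only the entry for its exit face, and that $1/S$ is omitted from (4). There is a smooth problem satisfying (A) and (B) such that every sufficiently fine grid has an exploring run whose uniform error is at least $1/25$ for all large $k$.*

*Proof.* Let $O\subset\mathbb R^2$ be the disc of centre $(2,2)$ and radius $1$. Take one control, with $f(x)=x/(x_1+x_2)$ near $\overline O$, and let $r=\lambda=1/24$ and $R=1$. Every payoff equals $1$, so $V\equiv1$ and (B) holds. Trajectories follow rays from the origin at unit speed in the norm $\|\cdot\|_1$. Thus $h_i=\delta$, and the two reinforcement entries sum to $\lambda\delta$.

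Cross each interior cell infinitely often along each of the two rays through $\xi\pm\frac\delta4(1,-1)$, and use no other crossings. For small $\delta$, their slopes lie strictly between $1/3$ and $3$. The first ray therefore leaves by the right face and the second by the top face, so the run is exploring. The stored weights are

$$p_i=\frac{\xi_i+\delta/4}{\xi_1+\xi_2},\qquad\text{and so}\qquad \gamma^\delta(p_1+p_2)\ge\Big(1-\frac\delta{24}\Big)\Big(1+\frac\delta{12}\Big)\ge1 .$$

For large $k$,

$$V_k(\xi)\ge\gamma^\delta\big[p_1V_{k_1}(\xi+\delta e_1)+p_2V_{k_2}(\xi+\delta e_2)\big]+\lambda\delta .$$

Let $m(\xi)$ be the least number of steps, rightward or upward, from $\xi$ to the frontier. Induction on decreasing $\xi_1+\xi_2$ gives $V_k(\xi)\ge1+\lambda\delta\,m(\xi)$ for large $k$. At a node nearest $(2,2)$, we have $\delta\,m(\xi)\ge1-O(\delta)$. The error there is at least $1/24-O(\delta)$. ∎

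**Remark:** adding further controls with the same reinforcement changes neither $V\equiv1$ nor this lower bound. A controllability hypothesis therefore cannot remove the failure. Its cause is that the excess weight $S-1$ has the same order, $\delta$, as the discount per step.

## 7 CONCLUSION

Under (A), exploring runs of the normalized FDRL approximate the value function uniformly, as the grid is refined, exactly when that function attains its boundary data. The proof needs only the uniform continuity of $V$, the relations (5) and (6), and one maximum point. When (B) fails, so does uniform convergence. The different question of convergence on compact subsets of $O$ in that case is not treated here; see [11] for the viscosity approach.
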